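# Purification Characterises the Commuting-Operator Quantum Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Purification Principle requires that every channel have a pure dilation and that every pure dilation be complete. We determine what it says about Bell experiments. The setting is that of causal probabilistic theories which allow mixing and conditioning, contain a bit, and identify processes with equal statistics. We assume no bound on dimensions, no local tomography, and no closedness of state spaces.

In this setting, a behaviour with finitely many parties, inputs and outputs occurs in some theory obeying the principle if and only if it is a commuting-operator quantum behaviour. Every such theory contains the real quantum operations with rational Choi matrices, and therefore realises a dense set of the finite-dimensional quantum behaviours. If it attains Tsirelson's bound, then all pure implementations of the CHSH-behaviour, with classical inputs, can be derived from one another by operations in the environment.

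## Introduction

### §1. Introduction and Outline.

Houghton-Larsen [HL21] derives many features of quantum information from axioms about dilations alone. He asks which other theories satisfy those axioms (Section 2.6 there), and whether the rigidity of the CHSH-behaviour can be proved in the language of dilations (Section 5.4). Both questions lead to a more basic one: *which correlations can such a theory produce?* The axioms mention no amplitudes and no inner product, so even Tsirelson's bound is not evident.

Fix $N\ge2$ parties with finite input and output sets. A behaviour $P$ is a *commuting-operator behaviour* if
$$P(y|x)=\langle\xi,\Pi^{1,x_1}_{y_1}\cdots\Pi^{N,x_N}_{y_N}\xi\rangle$$
for a unit vector $\xi$ and projective measurements on one Hilbert space, those of different parties commuting. A theory *realises* $P$ if $P$ arises from local measurements on one of its states. Call a theory *purifying* if it is a probabilistic theory (Definition 1.1) which obeys the Purification Principle (Definition 1.2).

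**Theorem A.** *A behaviour is realised by some purifying theory if and only if it is a commuting-operator behaviour.*

**Theorem B.** *Every purifying theory contains the real quantum operations with rational Choi matrices, in the sense of Theorem 3.5. It realises a dense subset of the finite-dimensional quantum behaviours.*

**Theorem C.** *In a purifying theory, any two pure implementations with CHSH value $2\sqrt2$ are derivable from each other, in the sense of Definition 6.1.*

**From Purity to Interference.** Purifying a random bit gives a pure state $\beta_+$, which behaves like a superposition of two distinguishable states $\beta_0$ and $\beta_1$. The main difficulty is to produce a minus sign, that is, a state $\beta_-$ with $\beta_++\beta_-=\beta_0+\beta_1$. Section 2 does this by exact arguments, with no appeal to compactness.

**Rebits.** Section 3 passes from this one identity to real quantum circuits.

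**The Hilbert Space of a Strategy.** In Section 4 these circuits control the devices of an arbitrary strategy coherently. The state of the control registers is a Gram matrix, and its vectors carry a commuting-operator strategy.

**The Converse, and Rigidity.** Section 5 constructs a purifying theory around any given commuting-operator strategy. Section 6 treats the CHSH-behaviour.

### §2. Comparison to Existing Literature.

**Purification.** The principle originates with Chiribella, D'Ariano and Perinotti [CDP10], who combined it with further axioms to reconstruct quantum theory [CDP11]. We use the form for channels developed in [HL21]. Barnum, Lee, Scandolo and Selby [BLSS17] obtain Jordan algebras from purification and two additional purity axioms; see also [BUW23]. Nakahira [Nak26] obtains quantum theory from purification and an axiom of local equivalence.

These reconstructions are finite-dimensional. A Bell experiment puts no bound on dimension, and the answer changes when the bound is dropped. By Theorem A and [JNVWY20], some purifying theory realises a behaviour which is not a limit of tensor-product quantum behaviours.

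**Principles for Correlations.** Several principles constrain tables of probabilities directly, but the almost quantum correlations [NGHA15] are an obstacle to an exact characterisation along those lines. Chiribella and Yuan [CY16] ask for principles about theories which bound correlations without a full reconstruction, and derive local orthogonality in this way. Theorem A is a result of that kind which gives the exact set. Cabello [Cab26] reaches the commuting-operator set by a different route, from a principle of plenitude for ideal correlations.

**Borrowed Ideas.** Lemma 2.3 is modelled on the swap test [BCWW01]. Lemma 3.3 proves Sorkin's condition [Sor94] by phase kick-back, which was studied in general theories in [LS16]. Section 4 combines the Hadamard test with the moment matrices of [NPA08]. Section 5 is inspired by diagram categories such as Deligne's [Del07]. Section 6 uses the standard algebra of CHSH [SW87] and the swap circuit of [MYS12].

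### §3. Contributions.

The contributions are the following:

1. Deriving real quantum circuits from purification, with no dimensional or topological assumption (Theorems 2.8 and 3.5).
2. Characterising the behaviours compatible with purification, for any number of parties (Theorems 4.3 and 5.4).
3. Proving CHSH rigidity against environments which need not be quantum (Theorem 6.2).

## 1. Probabilistic Theories and Purification

**Definition 1.1** (Probabilistic Theories.) A *probabilistic theory* is a real-linear symmetric monoidal category with scalars $\mathbb R$, together with a class of finite families of parallel morphisms, called *instruments*. Their members are *events*, and one-member instruments are *channels*. A channel $\mathbf 1\to A$ is a *state*. An instrument $A\to\mathbf 1$ is a *measurement*, and its members are *effects*. We require the following.

- **T1.** Identities and swaps are channels, and each system has exactly one channel $\mathrm{tr}$ to $\mathbf 1$. The instruments $\mathbf 1\to\mathbf 1$ are the probability distributions. Instruments are closed under coarse-graining, under tensoring with identities, and under serial composition, where the second instrument may depend on the outcome of the first.
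- **T2.** Every system has a state, and every event $\mathbf 1\to A$ is a non-negative multiple of a state.
- **T3.** A morphism $T$ is zero if $f(T\otimes\mathrm{id}_Y)\rho=0$ for all systems $Y$, states $\rho$ and effects $f$.
- **T4.** Some system has two states which are perfectly distinguished by a measurement.

These are the usual rules of causal operational-probabilistic theories [CDP10], without finite dimension and closedness. A non-negative multiple of a state is called *positive*. We write $\omega\le\omega'$ if $\omega'-\omega$ is positive, and $|\omega|=\mathrm{tr}\,\omega$ for the *weight*. Identities and reorderings of factors are suppressed when it is clear where a map acts.

**Definition 1.2** (The Purification Principle.) A *dilation* of a channel $T:A\to B$ is a channel $A\to B\otimes E$ with marginal $T$. The channel $T$ is *pure* if each dilation is $T\otimes\eta$ for a state $\eta$. A dilation $K$ is *complete* if each dilation is $(\mathrm{id}\otimes G)K$ for a channel $G$. The *Purification Principle* states:

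> Every channel has a pure dilation, and every pure dilation is complete.

**Remark 1.3.** Our dilations are the one-sided dilations of [HL21]. The principle holds in every theory which is universal, localisable and purifiable in the sense of that work, by its Section 2.5. Universality will not be needed.

*Except in Section 5, we work in a fixed purifying theory.* A non-zero multiple of a pure state is also called pure.

**Lemma 1.4** (Pure Channels.)

(a) *Identities are pure. A pure channel $V$ has a left inverse $V^-$, and there is a pure channel $V^\sharp$ with $V^\sharp V=\mathrm{id}\otimes\eta$ for a state $\eta$.*

(b) *Serial and parallel composites of pure channels are pure.*

(c) *A positive element with a pure marginal is a product. If one marginal of a pure bipartite element is pure, then so is the other.*

(d) *If a sum of positive elements is pure, each of them is a multiple of the sum.*

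*Proof.* (a) Let $K$ be a pure dilation of $\mathrm{id}$, and $T$ any dilation of $\mathrm{id}$. Then $KT$ dilates $K$, so $KT=K\otimes\eta$. Discarding the hidden system of $K$ gives $T=\mathrm{id}\otimes\eta$.

A pure $V$ is a pure dilation of $\mathrm{tr}$, and hence complete. Since $\mathrm{id}$ also dilates $\mathrm{tr}$, we obtain $V^-$. Let $V^\sharp$ be a pure dilation of $V^-$. Then $V^\sharp V$ dilates $\mathrm{id}$.

(b) Let $V:A\to B\otimes Y$ and $W:B\to C$ be pure, with $W^\sharp W=\mathrm{id}\otimes\eta$. Let $T$ dilate $WV$. Then $W^\sharp T$ dilates $V\otimes\eta$, so it equals $V\otimes\eta'$ for a dilation $\eta'$ of $\eta$. Thus $T=W'V$, where $W'=(W^\sharp)^-(\mathrm{id}_B\otimes\eta')$. This channel dilates $W$, so $W'=W\otimes\zeta$ and $T=WV\otimes\zeta$. Taking $V=\mathrm{id}$ shows that $W\otimes\mathrm{id}$ is pure, which gives the parallel case.

(c) The first claim is the definition of purity. The second follows because a factor of a pure product is pure.

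(d) Suppose $\omega_0+\omega_1$ is pure, and let $\rho_0,\rho_1$ be as in T4. Then $\omega_0\otimes\rho_0+\omega_1\otimes\rho_1$ is a product. Now measure the second factor. ∎

Purify $\rho_0$ and $\rho_1$ and form the product of the purifications. Exchanging the two copies of the original system gives a second pure state, perfectly distinguishable from the first. We may therefore fix a *label system* $L$ with pure states $\delta_0,\delta_1$, distinguished by a measurement $(e_0,e_1)$. Strings of labels are stored in powers of $L$.

**Lemma 1.5** (Steering.) *Let $\Psi$ on $A\otimes E$ be pure with marginal $\rho$ on $A$. Let $\omega_k$ be positive elements of $A\otimes Y$ whose marginals sum to $\rho$. Then there is an instrument $(K_k):E\to Y$ with $K_k\Psi=\omega_k$. In particular, every positive $\omega$ with marginal at most $\lambda\rho$ equals $K\Psi$ for a multiple $K$ of an event.*

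*Proof.* Derive the dilation $\sum_k\omega_k\otimes\delta_k$ from $\Psi$, and read the label. ∎

**Lemma 1.6** (Conditioning.) *Let $(\delta_k)$ be any pure states of a system $L$ which are perfectly distinguished by a measurement $(e_k)$. Let $\Omega$ on $L\otimes A$ be pure with marginal $\sum_kp_k\delta_k$. Then the non-zero elements $\omega_k=e_k\Omega$ are pure and perfectly distinguishable. If $D$ is a pure dilation of $\sum_k\delta_ke_k$, then $D\delta_k=\delta_k\otimes h_k$ with $h_k$ pure, and*
$$e_kD\Omega=h_k\otimes\omega_k .\tag{1}$$

*Proof.* The state $D\delta_k$ is pure with marginal $\delta_k$, which gives $h_k$. The left side of (1) has the pure marginal $p_kh_k$, so it is a product.

Let $\hat\omega$ dilate $\omega_k$, with hidden system $Y$, and let $\zeta$ be a state of $Y$. Then $\delta_k\otimes\hat\omega+\sum_{l\ne k}\delta_l\otimes\omega_l\otimes\zeta$ dilates the marginal of $D\Omega$ on $L\otimes A$. It therefore equals $GD\Omega$ for a channel $G$ on the hidden system of $D$. Applying $e_k$ gives $\hat\omega=\omega_k\otimes Gh_k$, so $\omega_k$ is pure.

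Finally, the measurement on $A$ which steers $L$ to the elements $p_k\delta_k$ distinguishes the $\omega_k$. ∎

A *branching* of a measurement $(m_k)$ is a pure dilation $M$ of the channel $\sum_k\delta_km_k$. Its *branches* are the events $M_k=e_kM$. By Lemma 1.6, a branch maps pure elements to pure elements or to zero, also when acting on one factor of a composite system. By Lemma 1.4(c),
$$M\omega=\delta_k\otimes M_k\omega\quad\text{if outcome $k$ is certain on }\omega .\tag{2}$$
From now on, $D$ is a fixed branching of $(e_0,e_1)$.

## 2. From Purity to Interference

Fix a pure dilation $\beta_+$ of $\frac12(\delta_0+\delta_1)$, on a system $Q=L\otimes E$. By Lemma 1.6, $e_i\beta_+=\frac12q_i$ for perfectly distinguishable pure states $q_i$. Put
$$\beta_i=\delta_i\otimes q_i,\qquad\tau=\tfrac12(\beta_0+\beta_1).$$
Our aim is to show that $2\tau-\beta_+$ is a pure state. Branchings in this section have two outcomes.

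### 2.1 Frames

**Definition 2.1** (Frames.) Let $\varphi_0,\varphi_1$ be pure elements of $A$. A *frame* for them is a pure element $\Omega$ of a system $L\otimes E'\otimes A$ whose marginal on $L\otimes A$ is $\delta_0\otimes\varphi_0+\delta_1\otimes\varphi_1$. By Lemma 1.6, $e_i\Omega=u_i\otimes\varphi_i$ for pure states $u_i$. The *basis*, *Gram state* and *coherence* of the frame are
$$c_i=\delta_i\otimes u_i,\qquad\mu=\mathrm{tr}_A\Omega,\qquad\kappa=\mu-|\varphi_0|c_0-|\varphi_1|c_1 .$$

Frames exist by purification. In quantum theory, $\kappa$ records the inner product of the two vectors.

**Lemma 2.2** (Calculus of Frames.)

(a) *The Gram state is pure if and only if $\varphi_0\propto\varphi_1$.*

(b) *Let $M$ be a branching on $A$. If $M_k\varphi_0$ and $M_k\varphi_1$ are non-zero, then $M_k\Omega$ is a frame for them with the same basis. Let $\kappa_k$ be its coherence, and put $\kappa_k=0$ otherwise. Then $\kappa=\kappa_0+\kappa_1$. In particular, $\kappa=0$ if $\varphi_0,\varphi_1$ are perfectly distinguishable.*

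(c) *If $\Omega'$ is a frame for $(\lambda_0\varphi_0,\lambda_1\varphi_1)$, there is a positive linear map with $c_i\mapsto\lambda_ic_i'$ and $\kappa\mapsto\kappa'$.*

*Proof.* (a) The other marginal of $\Omega$ is $\varphi_0+\varphi_1$. Apply Lemma 1.4(c,d).

(b) The element $M_k\Omega$ is pure or zero, and $e_iM_k\Omega=u_i\otimes M_k\varphi_i$. If, say, $M_k\varphi_1=0$, then its marginal on $L$ is a multiple of $\delta_0$, so $M_k\Omega=c_0\otimes M_k\varphi_0$. Now discard the output of $M_k$ and sum over $k$.

(c) Steering gives a multiple $K$ of an event between the purifying systems with $K\Omega=\Omega'$. Applying $e_i$ gives $Ku_i=\lambda_iu_i'$. Use $\mathrm{id}_L\otimes K$. ∎

Let $\psi,\varphi$ be pure states. We say that $\psi$ *contains* $\varphi$ with weight $p>0$ if some branch $M_k$ satisfies $|M_k\varphi|=1$ and $M_k\psi=pM_k\varphi$.

**Lemma 2.3** (Swap Lemma.) *Suppose that $\psi$ contains $\varphi$ with weight $p$. Let $m_0$ be an effect which is certain on $\psi$ or on $\varphi$. Then $m_0(\psi)m_0(\varphi)\ge p$. If equality holds, then $N_0\psi\propto N_0\varphi$ for every branching $N$ of $(m_0,\mathrm{tr}-m_0)$.*

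*Proof.* Take a frame for $(\psi\otimes\varphi,\varphi\otimes\psi)$, and apply $N$ to both factors. In each of the four branches except $(0,0)$, one member of the pair vanishes. Put $q=m_0(\psi)m_0(\varphi)$. By Lemma 2.2(a,b), the element
$$q(c_0+c_1)+\kappa$$
is positive, and for $q>0$ it is pure exactly when $N_0\psi\propto N_0\varphi$.

The same argument with $M$ shows that $p(c_0+c_1)+\kappa$ is pure. If $q<p$, this pure element dominates positive multiples of both $c_0$ and $c_1$, contrary to Lemma 1.4(d). If $q=p$, the two elements coincide. ∎

### 2.2 Superpositions

**Definition 2.4** (Superpositions.) Let $\psi$ be a pure state and $\alpha_0,\alpha_1$ pure elements of the same system. We write $\psi=\alpha_0\oplus\alpha_1$ if some branching $N$ satisfies
$$N_k\psi=N_k\alpha_k,\qquad N_k\alpha_l=0\quad(l\ne k).\tag{3}$$

**Lemma 2.5** (Properties of Superpositions.)

(a) *If $\psi=\alpha_0\oplus\alpha_1$, then (3) holds for every branching of every measurement which distinguishes $\alpha_0$ from $\alpha_1$.*

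(b) *If moreover $V$ is pure, then $V\psi=V\alpha_0\oplus V\alpha_1$.*

(c) *A state $\Omega$ as in Lemma 1.6, with two non-zero weights, equals $(\delta_0\otimes\omega_0)\oplus(\delta_1\otimes\omega_1)$. In particular, $\beta_+=\frac12\beta_0\oplus\frac12\beta_1$.*

*Proof.* (a) The state $\psi$ contains $\alpha_k/|\alpha_k|$ with weight $|\alpha_k|$. A distinguishing measurement $m$ therefore has $m_k(\psi)\ge|\alpha_k|$. Both sides sum to one, so the equality case of Lemma 2.3 applies.

(b) If $N$ is a branching of $mV^-$, then $NV$ is a branching of $m$. Apply (a).

(c) Use the branching $D$ and (1). ∎

**Lemma 2.6** (Destructive Interference.) *There are a superposition $\psi=\alpha_0\oplus\alpha_1$ and an effect $f$ with $f(\psi)=0<f(\alpha_0)$.*

*Proof.* Suppose not. Then an effect which vanishes on a superposition vanishes on both of its components.

Let $m$ be any binary measurement on $Q$, with branching $M$. The measurement $t_l=e_lM^-$ distinguishes $M\beta_0$ from $M\beta_1$. The state $M\beta_i$ is either a superposition of the elements $\delta_k\otimes M_k\beta_i$ or equal to one of them. Hence $t_l(\delta_k\otimes M_k\beta_i)=0$ for $l\neq i$.

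The effects $n_{lk}=t_l(\delta_k\otimes M_k)$ form a measurement with $\sum_ln_{lk}=m_k$. We have just seen that $n_l=\sum_kn_{lk}$ distinguishes $\beta_0$ from $\beta_1$. Let $N$ be a branching of $(n_l)$. Completeness of $N$ implies that $n_{lk}$ is $N_l$ followed by an effect. By Lemma 2.5(a),
$$N_l\beta_+=\tfrac12N_l\beta_l=N_l\tau .$$
Thus $m_k(\beta_+)=m_k(\tau)$ for every $m$. By T3, $\beta_+=\tau$, which contradicts the purity of $\beta_+$. ∎

The next lemma turns destructive interference into a minus sign.

**Lemma 2.7** (Change of Sign.) *Let $\psi=\alpha_0\oplus\alpha_1$ and $f(\psi)=0$. Put $a_k=f(\alpha_k)$, suppose $a_0>0$, and let $r=a_1/a_0$. Then*
$$2\beta_+\le2\beta_0+(1+r)\beta_1 .\tag{4}$$

*Proof.* Let $F$ be a branching of $(\mathrm{tr}-f,f)$. Put
$$\psi'=F\psi,\qquad\alpha_k'=F\alpha_k,\qquad\gamma=F_1\alpha_0/a_0,\qquad\chi=\delta_1\otimes\gamma .$$
Reading the label distinguishes $\chi$ from $\psi'$. Let $N$ exhibit $\psi'=\alpha_0'\oplus\alpha_1'$ as in (3).

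Take a frame for $(\chi,\psi')$, with basis $c_i$. Its coherence vanishes, so its two $N$-branches have coherences satisfying $\kappa_0+\kappa_1=0$.

Also take frames for $(\chi,\alpha_k')$, with bases $c_i^k$ and coherences $\kappa^k$. Since $N_{1-k}\alpha_k'=0$, all of $\kappa^k$ lies in the branch $N_k$. If $N_k\chi\ne0$, then $\kappa_k$ and $\kappa^k$ are thus coherences of frames for the same pair $(N_k\chi,N_k\alpha_k')$. Lemma 2.2(c) gives positive maps in both directions which match $c_i$ with $c_i^k$ and $\kappa_k$ with $\kappa^k$. If $N_k\chi=0$, both coherences vanish, and measuring and re-preparing the basis gives such maps. Composing, we obtain a positive map $K$ with
$$Kc_i^1=c_i^0,\qquad K\kappa^1=-\kappa^0 .$$

Now branch the frame for $(\chi,\alpha_k')$ by applying $D$ to the label produced by $F$. Branch $0$ annihilates $\chi$. By (1), branch $1$ gives the pair $(h_1\otimes\gamma,\,h_1\otimes F_1\alpha_k)$. Therefore
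$$\mu^k=c_0^k+a_kc_1^k+\kappa^k$$
is positive.

For $k=0$ the two members of the pair are proportional. Hence $\mu^0$ is pure, and it is itself a frame for the scalars $(1,a_0)$. The element $2\beta_+$ is a frame for $(1,1)$. By Lemma 2.2(c), a positive map $K'$ sends
$$c_0^0\mapsto\beta_0,\qquad c_1^0\mapsto\beta_1/a_0,\qquad\kappa^0\mapsto2\beta_+-\beta_0-\beta_1 .$$
Thus $K'K\mu^1=2\beta_0+(1+r)\beta_1-2\beta_+$ is positive. ∎

**Theorem 2.8** (A Second Basis.) *There is a pure state $\beta_-$ with*
$$\beta_++\beta_-=\beta_0+\beta_1,$$
*and a measurement $(g_+,g_-)$ which distinguishes $\beta_+$ from $\beta_-$.*

*Proof.* Suppose that (4) holds for some $r\geq0$. Write its right side as $w_0\beta_0+w_1\beta_1$, and let $\Psi$ purify it. By Lemma 1.6, conditioning on $\beta_i$ leaves the purifying system in an element $w_iu_i$, where $u_0,u_1$ are perfectly distinguishable pure states.

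By steering, there is a branching $W$ on the purifying system with $W_0\Psi=2\beta_+\otimes\gamma$ for a pure state $\gamma$. Conditioning gives $w_iW_0u_i=\gamma$. By (1), $Wu_i$ therefore contains $a=\delta_0\otimes\gamma$ with weight $1/w_i$. Let $t$ distinguish $Wu_0$ from $Wu_1$. The Swap Lemma gives
$$1=t_0(a)+t_1(a)\ge\frac12+\frac1{1+r}.\tag{5}$$
So $r\ge1$. Applying this to Lemma 2.7, in both orders of the components, we find that
$$\psi=\alpha_0\oplus\alpha_1\ \text{ and }\ f(\psi)=0\quad\Longrightarrow\quad f(\alpha_0)=f(\alpha_1).\tag{6}$$

By Lemma 2.6, inequality (4) now holds with $r=1$. Hence $\beta_-=2\tau-\beta_+$ is a state. Carry out the construction above with $r=1$. Equality holds in (5), so for a branching $T$ of $t$ we have $T_ia=\frac12T_iWu_i$. That is,
$$a=\tfrac12Wu_0\oplus\tfrac12Wu_1 .$$

Every effect of the form $e_1\otimes f$ vanishes on $a$. By (6) and T3, $W_1u_0=W_1u_1$. One marginal of the pure element $W_1\Psi$ is therefore pure, and so is the other, which is $2\beta_-$.

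Finally, $Ta$ dilates $\frac12(\delta_0+\delta_1)$. Thus $Ta=G\beta_+$ for a channel $G$ on $E$. Conditioning on the label and using (2) gives $G\beta_i=TWu_i$. The effect $g_+=e_0T^-G$ has $g_+(\beta_+)=1$ and $g_+(\beta_i)=\frac12$. Hence $g_+(\beta_-)=0$. ∎

## 3. Rebits

A *register* is a power $Q^n=L^n\otimes E^n$, with label set $X=\mathbb F_2^n$. It carries the states $\beta_x=\delta_x\otimes q_x$, $\sigma_n=\beta_+^{\otimes n}$ and $\tau_n=\tau^{\otimes n}$.

A register may also have states unrelated to these. We call a positive element of $Q^n\otimes Y$ *regular* if its marginal on $Q^n$ is at most $\lambda\tau_n$ for some $\lambda$. By Theorem 2.8, $\sigma_n$ is regular.

Write $T\equiv T'$ if two morphisms out of $Q^n$ agree on all regular elements, for all $Y$. By steering, it suffices to test this on one purification $\Psi$ of $\tau_n$. Consequently $\equiv$ is compatible with tensor products. It is compatible with composition when the first map is a linear combination of events which preserve regularity.

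### 3.1 Diagonal Maps

An event $K:Q^n\to Q^n$ is *diagonal* if $K\beta_x=\lambda_x\beta_x$ for all $x$. A *diagonal map* is a linear combination of diagonal events.

**Lemma 3.1** (Diagonal Maps.)

(a) *If an effect $f$ vanishes on all $\beta_y$ with $y\ne x$, then $f\equiv f(\beta_x)e_x$.*

(b) *Diagonal maps commute up to $\equiv$. A diagonal map with $K\sigma_n=0$ satisfies $K\equiv0$.*

*Proof.* Let $\Psi$ on $Q^n\otimes Y$ purify $\tau_n$, and put $z_x=e_x\Psi$, an element of $Y$.

(a) Let $H$ be a branching of a measurement on $Y$ which steers $Q^n$ to the elements $2^{-n}\beta_y$. Then $H_y\Psi=\beta_y\otimes H_yz_y$. Outcome $x$ is certain on $f\Psi$ and on $z_x$. By (2),
$$Hf\Psi=f(\beta_x)\,\delta_x\otimes H_xz_x=f(\beta_x)Hz_x .$$
Now cancel $H$.

(b) Let $K$ be a diagonal event. Apply $e_x$ to the factor $L^n$ of $K\Psi$. The result has marginal $2^{-n}\lambda_xq_x$ on $E^n$, so by (a) it equals $\lambda_xq_x\otimes z_x$. The marginal of $K\Psi$ on $E^n\otimes Y$ is therefore dominated by that of $\Psi$. Steering gives an event $u$ on $L^n$ with $K\equiv u\otimes\mathrm{id}$. Exchanging the roles of $L^n$ and $E^n$ gives $K\equiv\mathrm{id}\otimes v$. Thus any two diagonal maps commute.

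By linearity, every diagonal map is equivalent to some $u\otimes\mathrm{id}$. Completeness of $\sigma_n$ gives $\Psi=G\sigma_n$ for a channel $G$ on $E^n$. So $(u\otimes\mathrm{id})\sigma_n=0$ implies $(u\otimes\mathrm{id})\Psi=0$. ∎

A *lift* of a permutation $\pi$ of $X$ is a channel $U_\pi$ with $U_\pi\beta_x=\beta_{\pi x}$ and $U_\pi\sigma_n=\sigma_n$. Reorderings of factors are lifts, as are tensor products of lifts.

**Lemma 3.2** (Permutations and Projections.) *Every permutation has a lift, and $U_{\pi^{-1}}U_\pi\equiv\mathrm{id}$. For each $S\subseteq X$ there is a diagonal event $P_S$ such that*
$$P_X\equiv\mathrm{id},\qquad P_\emptyset\equiv0,\qquad P_{\{x\}}\equiv\beta_xe_x,$$
$$P_SP_T\equiv P_{S\cap T},\qquad P_S\otimes P_T\equiv P_{S\times T},\qquad U_\pi P_SU_{\pi^{-1}}\equiv P_{\pi S}.$$
*Moreover $\mathrm{tr}\,P_S=e_S:=\sum_{x\in S}e_x$, and $P_S$ fixes every element on which $e_S$ is certain.*

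*Proof.* Let $V$ be a pure dilation of $\sum_x\delta_{\pi x}e_x$ on $L^n$, and write $V\delta_x=\delta_{\pi x}\otimes h_x$. The pure states $V\sigma_n$ and $\sigma_n$ have the same marginal on $L^n$. So $GV\sigma_n=\sigma_n$ for a channel $G$ on the other factors. Conditioning gives $G(h_x\otimes q_x)=q_{\pi x}$, and thus $GV$ is a lift. The channel $U_{\pi^{-1}}U_\pi$ is diagonal and fixes $\sigma_n$, so Lemma 3.1(b) applies.

Let $M$ be a branching of $(e_S,e_{S^c})$, and put $P_S=M^-(\delta_0\otimes M_0)$. The last sentence of the lemma follows from (2). Hence $P_S$ is diagonal, with $\lambda=1_S$. The element $P_{\{x\}}\Psi$ has the pure marginal $2^{-n}\beta_x$, which gives the formula for $P_{\{x\}}$.

Suppose that $K$ is any diagonal event with $\lambda=1_S$ which fixes the regular elements on which $e_S$ is certain. Then $K\equiv P_SK\equiv KP_S\equiv P_S$. This characterisation gives the remaining identities. For the last one, note that $e_xU_{\pi^{-1}}\equiv e_{\pi x}$ by Lemma 3.1(a). ∎

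Define $Z_S=2P_S+2P_{S^c}-\mathrm{id}$. For $n=1$, Theorem 2.8 says that $Z=Z_{\{1\}}$ maps $\beta_+$ to $\beta_-$.

**Lemma 3.3** (No Third-Order Interference.) *We have $Z_SZ_T\equiv Z_{S\triangle T}$. Consequently there are diagonal maps $I_M$, indexed by the subsets $M\subseteq X$ of size one or two, with $P_S\equiv\sum_{M\subseteq S}I_M$.*

*Proof.* Let $U$ lift $(x,y)\mapsto(x,x+y)$ on $Q^2$. It commutes with $P_{\{i\}}\otimes\mathrm{id}$, so it fixes $\beta_i\otimes\beta_+$. It also fixes $\beta_i\otimes\tau$, and hence $\beta_i\otimes\beta_-$. Therefore $U(\beta_+\otimes\beta_-)\le2\tau\otimes\beta_-$. By purity of $\beta_-$, we get $U(\beta_+\otimes\beta_-)=\omega\otimes\beta_-$ for a state $\omega$.

The element $(\mathrm{id}\otimes e_y)U(\beta_+\otimes\beta_l)$ is regular, has weight $\frac12$, and has the certain label $y+l$. By Lemma 3.2 it equals $\frac12\beta_{y+l}$. So $U(\beta_+\otimes\tau)$ has first marginal $\tau$. This says that $\frac12(\beta_++\omega)=\tau$, that is, $\omega=\beta_-$.

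The diagonal maps $U(\mathrm{id}\otimes Z)U$ and $Z\otimes Z$ thus agree on $\sigma_2$. By Lemma 3.1(b),
$$Z_{\{x+y=1\}}\equiv Z_{\{x=1\}}Z_{\{y=1\}}.$$
Given $S,T\subseteq X$, tensor this identity with the identity of $Q^n$. Conjugate by a lift of $(x,y)\mapsto(x,y+(1_S(x),1_T(x)))$ on $X\times\mathbb F_2^2$, and compose with $P_{X\times\{0\}}$. The result is $(Z_SZ_T-Z_{S\triangle T})\otimes P_{\{0\}}\equiv0$, which proves the first claim.

For any $M\subseteq X$, put
$$I_M=\prod_{x\notin M}P_{X\setminus\{x\}}\prod_{x\in M}(\mathrm{id}-P_{X\setminus\{x\}}).$$
These are orthogonal idempotents, with $I_\emptyset\equiv0$ and $P_S\equiv\sum_{M\subseteq S}I_M$. Thus $Z_SI_M\equiv-I_M$ whenever $M$ meets both $S$ and $S^c$. If $|M|\ge3$ and $x,y\in M$ are distinct, this applies to each of $\{x\}$, $\{y\}$ and $\{x,y\}$. The first claim then gives $I_M\equiv-I_M$. ∎

### 3.2 Real Quantum Operations

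For a real symmetric matrix $\rho$ indexed by $X$, define
$$j(\rho)=2^n\sum_{M=\{x,y\}}\rho_{xy}\,I_M\sigma_n ,$$
where $x=y$ is allowed. Let $J_S$ be the indicator matrix of $S\times S$. These matrices span the symmetric matrices, and $j(J_S)=2^nP_S\sigma_n$.

Checking on the $J_S$, we see that $j$ preserves traces and tensor products. It intertwines $U_\pi$ with conjugation by $\pi$, and $P_S$ with compression to $S$. It maps $|x\rangle\langle x|$ to $\beta_x$, and $|\pm\rangle\langle\pm|$ to $\beta_\pm$.

Let $F$ lift the bit flip. It fixes $\beta_+$ and $\beta_-$. Replacing $g_\pm$ by $\frac12(g_\pm+g_\pm F)$, we may assume that $g_\pm F\equiv g_\pm$.

**Lemma 3.4** (Positivity.) *We have $(g_\pm\otimes\mathrm{id})j(\rho)=j(\langle\pm|\rho|\pm\rangle)$. If $\rho$ is rational and positive semidefinite, then $j(\rho)$ is positive and regular.*

*Proof.* Both sides of the formula are unchanged when $\rho$ is conjugated by the flip of the first bit. So we may assume that $\rho$ is invariant under this flip. It is then a combination of products $|\pm\rangle\langle\pm|\otimes\rho'$ with $\rho'$ symmetric, and for these the formula is clear.

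Given $c\in\mathbb Z^X$, choose $k$ and $S\subseteq\mathbb F_2\times\mathbb F_2^k\times X$ with
$$c_x=\#\{y:(0,y,x)\in S\}-\#\{y:(1,y,x)\in S\}.$$
Then $j(cc^{\mathsf T})$ is a positive multiple of $(g_-\otimes g_+^{\otimes k}\otimes\mathrm{id})P_S\sigma_{1+k+n}$. By Gaussian elimination, a rational positive semidefinite $\rho$ is a non-negative combination of such matrices $cc^{\mathsf T}$. Regularity follows by applying this to $\lambda1-\rho$ for a large integer $\lambda$. ∎

A *rational operation* is a map $\rho\mapsto\sum_lK_l\rho K_l^{\mathsf T}$, with real matrices $K_l$, whose Choi matrix is rational. A *rational instrument* is a finite family of such maps with trace-preserving sum.

**Theorem 3.5** (Rational Real Quantum Theory.) *For each rational instrument $(\Lambda_k)$ from $n$ to $m$ rebits there is an instrument $(\tilde\Lambda_k):Q^n\to Q^m$ such that*
$$(\tilde\Lambda_k\otimes\mathrm{id})\,j(\rho)=j\big((\Lambda_k\otimes\mathrm{id})\rho\big)\tag{7}$$
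*for all symmetric $\rho$ on $n+l$ rebits and all $l$. The events $\tilde\Lambda_k$ preserve regularity. Up to $\equiv$, the assignment respects sums, composition and tensor products.*

*Proof.* Let $\Phi_n$ be the standard maximally entangled state of $n+n$ rebits. The state $j(\Phi_1)=U(\beta_+\otimes\beta_0)$ is pure: any dilation of it is regular, and $U$ maps it invertibly to a dilation of $\beta_+\otimes\beta_0$. Hence $\Psi=j(\Phi_n)$ purifies $\tau_n$.

The elements $j((\Lambda_k\otimes\mathrm{id})\Phi_n)$ are positive, and their second marginals sum to $\tau_n$. Steering provides an instrument satisfying (7) for $\rho=\Phi_n$.

For general $\rho$ we use teleportation. Let $R:Q^n\to Q^l$ adjoin $j(\rho)$, and then apply the Bell effect $(g_+\otimes e_0)U$ to each of the $n$ input rebits and its partner in $j(\rho)$. Each ingredient acts on the image of $j$ as its matrix counterpart does, also with spectator rebits. In particular, $(\mathrm{id}\otimes R)\Psi=4^{-n}j(\rho)$. Applying $\mathrm{id}\otimes R$ to both sides of (7) for $\Phi_n$ gives (7) for $\rho$.

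Regularity is preserved because $\tilde\Lambda_k\tau_n$ is regular. The last claim is checked on $\Psi$, using (7). ∎

Every identity between rational circuits therefore holds on regular elements, whatever other systems they are correlated with.

*Proof of Theorem B.* By Theorem 3.5, the theory realises every behaviour coming from a rational density matrix and rational local measurements. These are dense among real finite-dimensional strategies. Real strategies reproduce all finite-dimensional quantum behaviours, for any number of parties [MMG09]. ∎

If limits of states are states, then $j(\rho)$ is positive for every real positive semidefinite $\rho$. In that case the word "rational" can be dropped, and all finite-dimensional quantum behaviours are realised exactly.

**Lemma 3.6** (Working with Registers.)

(a) *An element which is regular on each of two registers is regular on their union.*

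(b) *There is a pure channel $\hat\Pi:Q^n\to Q^n\otimes H$ with $\hat\Pi\equiv\mathrm{id}\otimes\eta$, whose output register is regular for every input.*

(c) *For each regular state $\omega$ of $Q^n$ there is a unique real density matrix $\operatorname{Re}\omega$ which gives the probabilities of all rational effects. It satisfies $\operatorname{Re}\tilde\Lambda\omega=\Lambda(\operatorname{Re}\omega)$.*

*Proof.* Let $Z^s$ implement the phase $(-1)^{s\cdot x}$. By Theorem 3.5,
$$\Delta:=\sum_x\beta_xe_x\equiv2^{-n}\sum_sZ^s .\tag{8}$$
This is the decomposition behind the acausal dilations of a measurement in [HL21, Section 4.3].

(a) By (8), $\Delta\omega\ge2^{-n}\omega$ for regular $\omega$. Apply $\Delta$ to both registers in turn. The result is jointly regular and dominates a positive multiple of the original element.

(b) Let $V$ be a pure dilation of $\Delta$. By (8) and steering from $V\Psi$, there is a measurement $(h_s)$ on its hidden system with $h_sV\equiv2^{-n}Z^s$. Thus $\Pi=\sum_sZ^sh_sV\equiv\mathrm{id}$. Its output is always regular, because $h_sV\omega\le\Delta\omega$. Let $\hat\Pi$ be a pure dilation of $\Pi$. Then $\hat\Pi\Psi$ dilates $\Psi$, so $\hat\Pi\equiv\mathrm{id}\otimes\eta$.

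(c) The probability is additive in the rational effect, so it is given by a unique real symmetric matrix. That matrix is non-negative on rational vectors, and hence positive semidefinite. The formula follows from compatibility with composition. ∎

## 4. The Hilbert Space of a Strategy

Consider a state on $A_1\otimes\cdots\otimes A_N$ and local measurements, with behaviour $P$. By padding, assume that each party has inputs $1,\dots,k$ and outputs in $\mathbb F_2^m$.

We would like to regard the measurements as reflections and to apply words in them coherently. They need not be reversible on any fixed system, so we first spread them out in time.

**Lemma 4.1** (A Timeline for Each Party.) *For each party $i$ there are pure channels $J_t:A^{t-1}\to A^t$, where $A^0=A_i$ and $A^t=R_t\otimes G_t$ with $R_t=Q^m$, such that:*

1. *The output of $J_t$ is always regular on $R_t$.*
2. *For $t\le k$, the marginal of $J_t\cdots J_1$ on $R_t$ is $\sum_y\beta_ym^t_y$, where $m^t$ is the measurement for input $t$.*
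3. *On elements which are regular on $R_t$, the channel $J_{t+k}\cdots J_{t+1}$ acts as $\mathrm{id}\otimes\eta$, identifying $R_{t+k}$ with $R_t$.*

*Proof.* For $t\le k$, let $V_t$ be a pure dilation of $\sum_y\beta_ym^t_y$, and put $J_t=V_t(J_{t-1}\cdots J_1)^\sharp$. For $t>k$, put $J_t=\hat\Pi(J_{t-1}\cdots J_{t-k+1})^\sharp$, with $\hat\Pi$ acting on the recovered register $R_{t-k}$. An empty composite is the identity. The claims follow from Lemmas 1.4 and 3.6(b). ∎

Time $t$ belongs to the input congruent to $t$ modulo $k$. Run all timelines up to a time $T$. For each party $i$ and time $t$, prepare a control register $C_{i,t}=Q^m$ in the state $\sigma_m$. After $J_t$, apply to $C_{i,t}\otimes R_t$ the gate
$$|a,y\rangle\mapsto(-1)^{a\cdot y}|a,y\rangle .$$
Finally, discard everything except the controls. By Lemma 3.6(a), the registers involved in each gate are jointly regular, and so is the final state $\omega_T$.

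Let $\mathcal S$ be the set of control strings $s=(s_{i,t})$, and define the positive semidefinite matrix
$$G=|\mathcal S|\operatorname{Re}\omega_T .$$

Its entries have a simple description. Given $s^0\ne s^1$, consider the *two-branch experiment*. It has a single control rebit, prepared in $\beta_+$, and its gate at $(i,t)$ is
$$|b,y\rangle\mapsto(-1)^{s^b_{i,t}\cdot y}|b,y\rangle .$$
The rational filter $|0\rangle\langle s^0|+|1\rangle\langle s^1|$ intertwines the original gates with these. Moving it to the start of the circuit shows that $G(s^0,s^1)$ is the final expectation of $g_+-g_-$ in the two-branch experiment. It also shows that $G(s,s)=1$.

In particular, $G(s^0,s^1)$ is independent of $T$ once $T$ exceeds the supports of the strings. So there are unit vectors $v_s$, indexed by finitely supported strings and spanning a real Hilbert space $\mathcal H$, with
$$\langle v_s,v_{s'}\rangle=G(s,s').$$
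Write $a_{i,t}$ for the string whose only entry is $a$, at position $(i,t)$.

**Lemma 4.2** (Relations among the Vectors.)

(a) *If $s$ vanishes at the times of party $i$ strictly between $t$ and $t+k$, then $v_{s+a_{i,t}+a_{i,t+k}}=v_s$.*

(b) *If $t$ is later than the supports of $s$ and $s'$, then $G(s+a_{i,t},s'+a_{i,t})=G(s,s')$.*

(c) *If $s$ has the entries $a^i$ at $(i,x_i)$ and no others, then $G(0,s)=\sum_yP(y|x)(-1)^{\sum_ia^i\cdot y_i}$.*

*Proof.* (a) In the two-branch experiment, only two gates involve the control. They are the same controlled phase, applied at times $t$ and $t+k$ on the timeline of party $i$. That party applies no gate in between. By Lemma 4.1(3), the two controlled phases cancel. The control remains in $\beta_+$, so the inner product of the two unit vectors is $1$.

(b) The extra gate does not involve the control, and all its outputs are eventually discarded.

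(c) Each party applies one gate, and everything that follows on its timeline is discarded. By Lemma 4.1(2), the registers on which the gates act have the joint marginal $\sum_yP(y|x)\beta_y$. Given $y$, the control ends in $\beta_+$ or $\beta_-$ according to the displayed sign. ∎

**Theorem 4.3** (Purification Allows Only Quantum Behaviours.) *The behaviour $P$ is a commuting-operator behaviour.*

*Proof.* Let $\Gamma_i$ be the free product of $k$ copies of $\mathbb F_2^m$, one for each input, and let $\Gamma=\prod_i\Gamma_i$. A string $s$ defines an element $w(s)\in\Gamma$. Its $i$th component is the product of the letters $s_{i,t}$, later letters to the left, each placed in the factor to which $t$ belongs. Every element of $\Gamma$ arises in this way.

We claim that $v_s$ depends only on $w(s)$. By Lemma 4.2(a), a non-zero letter at time $t+k$ can be moved to time $t$, and merged with the letter there, if that party has no non-zero letter in between. This changes neither $v_s$ nor $w(s)$. Perform such moves until none is possible. The process stops, because the sum of the occupied times decreases.

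In the final string, consecutive non-zero letters of a party belong to different inputs. Each occupies the earliest time for its input after its predecessor, or after time $0$ if it has none. The final string is thus determined by the reduced word of $w(s)$, which proves the claim.

By Lemma 4.2(b), $\pi(\gamma)v_w=v_{\gamma w}$ defines an orthogonal representation of $\Gamma$ on $\mathcal H$. For $a$ ranging over the factor belonging to $(i,x)$, put
$$\Pi^{i,x}_y=2^{-m}\sum_a(-1)^{a\cdot y}\pi(a).$$
These are projective measurements, and those of different parties commute. Lemma 4.2(c) and Fourier inversion show that they produce $P$ on the vector $v_0$. Projections for padded outputs can be merged into a genuine output, since their probability is zero. ∎

## 5. A Theory for Every Commuting-Operator Behaviour

Fix a commuting-operator strategy with vector $\xi$ in a Hilbert space $H$, which we may take to be separable. For $S\subseteq\{1,\dots,N\}$ with $N\notin S$, let $\mathcal M_S$ be the von Neumann algebra generated by the projections of the parties in $S$. For $N\in S$, let $\mathcal M_S=(\mathcal M_{S^c})'$.

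Then $\mathcal M_S'=\mathcal M_{S^c}$ for all $S$. Algebras of disjoint sets commute, and $\mathcal M_{\{i\}}$ contains the projections of party $i$.

We build a theory in which copies of $H$ can be created and then shared between $N$ systems, although $H$ need not factor.

### 5.1 Slots and Blocks

A *system* $X$ consists of a non-zero separable Hilbert space $K_X$ and a finite list of *slots*, each with a type in $\{1,\dots,N\}$. Systems compose by tensor product and concatenation. A *grouping* of $X$ is a partition of its slots into *blocks*, each containing exactly one slot of each type. Put
$$\mathcal H(X)=K_X\otimes\bigoplus_{\text{groupings}}\ \bigotimes_{\text{blocks}}H .$$
This space is zero if there is no grouping.

We consider bounded operators $\bigoplus_Z\mathcal H(X\otimes Z)\to\bigoplus_Z\mathcal H(Y\otimes Z)$ which preserve $Z$, where $Z$ ranges over lists of slots. The *elementary* operators $X\to Y$ are the following:

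1. Bounded operators $K_X\to K_Y$, and reorderings of the slots of $X$.
2. Given some slots of $X$ with distinct types forming the set $S$, and given $m\in\mathcal M_S$: the operator which applies $m$ to the block containing these slots if they lie in one block, and is zero otherwise.
3. The creation of $N$ new slots, forming a block in a given vector of $H$; and the adjoint of this operator.

Let $\mathcal O(X,Y)$ be the $\sigma$-weak closure of the span of composites of elementary operators. Then $\operatorname{End}(X)=\mathcal O(X,X)$ is a von Neumann algebra. Define $f\otimes\mathrm{id}_W$ by absorbing the slots of $W$ into $Z$ and acting trivially on $K_W$.

Elementary operators on disjoint systems commute. For two operators of kind 2 acting on the same block, this holds because their sets of types are disjoint; the other cases are immediate. By separate continuity, $\mathcal O$ is a symmetric monoidal category with adjoints.

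Every vector of $\mathcal H(Z)$ defines an element of $\mathcal O(\mathbf 1,Z)$. By the commutation just noted, an element of $\mathcal O(\mathbf 1,X)$ is determined by its component at the empty list. Hence $\mathcal O(\mathbf 1,X)=\mathcal H(X)$.

**Lemma 5.1** (Separating Vectors.) *For each $X$ there are a system $Z$ and a unit vector $\Psi\in\mathcal H(X\otimes Z)$ such that $f\Psi=0$ implies $f=0$, for all $Y$ and all $f\in\mathcal O(X,Y)$.*

*Proof.* Let $X$ have $n$ slots, and choose a list $Z_0$ such that $X\otimes Z_0$ has $n$ slots of each type. In a grouping of any $X\otimes Z$, at most $n$ blocks meet $X$. The corresponding summand is therefore spanned by images of $\mathcal H(X\otimes Z_0)$ under operators which remove blocks, create blocks and reorder slots outside $X$. Such operators commute with $f$. So $f=0$ if its component at $Z_0$ vanishes.

Take $\Psi=\sum_l\lambda_l\psi_l\otimes|l\rangle\in\mathcal H(X\otimes Z_0)\otimes\ell^2$, with $(\psi_l)$ an orthonormal basis and all $\lambda_l>0$. ∎

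**Lemma 5.2** (Duality.) *On $\mathcal H(Y\otimes E)$, the commutant of $\operatorname{End}(Y)$ is the image of $\operatorname{End}(E)$.*

*Proof.* A grouping induces partitions $\mu$ of the slots of $Y$ and $\nu$ of the slots of $E$, into complete and partial blocks. Let $p_S$ count the partial blocks of $\mu$ whose set of types is $S$. Then $\nu$ has $p_S$ partial blocks with types $S^c$. The grouping is specified by $\mu$, $\nu$ and a matching of these partial blocks.

Number the partial blocks of each kind in each partition. Put $\mathfrak S=\prod_S\operatorname{Sym}(p_S)$ and $\mathfrak h=\bigotimes_SH^{\otimes p_S}$. Then
$$\mathcal H(Y\otimes E)=\bigoplus_p\mathcal K_Y^p\otimes\mathcal K_E^p\otimes\ell^2(\mathfrak S)\otimes\mathfrak h .$$
Here $\mathcal K^p_Y$ accounts for $K_Y$, the choice of $\mu$, and its complete blocks, and likewise for $E$. The factors of $\mathfrak h$ are numbered as the partial blocks of $\mu$. Let $u$ be the permutation action of $\mathfrak S$ on $\mathfrak h$.

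Operators of kind 2 with $m=1$ test whether two slots share a block. So $\operatorname{End}(Y)$ contains the projection onto each $\mu$, and hence onto each $p$. By also removing complete blocks, creating them and reordering slots, it contains all bounded operators on $\mathcal K_Y^p$. On the last two factors it contains
$$\mathfrak M=\bigotimes_S\mathcal M_S^{\otimes p_S}\qquad\text{and}\qquad\sum_g|g'g\rangle\langle g|\otimes u(g')\quad(g'\in\mathfrak S).$$

Similarly, $\operatorname{End}(E)$ contains the projection onto each $p$, all bounded operators on $\mathcal K_E^p$, and
$$\sum_g|g\rangle\langle gh|\quad(h\in\mathfrak S),\qquad\sum_g|g\rangle\langle g|\otimes u(g)m'u(g)^*\quad\Big(m'\in\bigotimes_S\mathcal M_{S^c}^{\otimes p_S}\Big).\tag{9}$$
The last tensor product is $\mathfrak M'$, by the commutation theorem $(\mathcal A\otimes\mathcal B)'=\mathcal A'\otimes\mathcal B'$ for von Neumann algebras [Tak79, Theorem IV.5.9].

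An operator $T$ on $\ell^2(\mathfrak S)\otimes\mathfrak h$ which commutes with the operators listed for $Y$ has matrix entries in $\mathfrak M'$, and these satisfy $T_{g,gh}=u(g)T_{1,h}u(g)^*$. It is thus a sum of products of the operators (9). This proves one inclusion. The other holds because $Y$ and $E$ are disjoint. ∎

### 5.2 The Theory

For $V\in\mathcal O(X,Y\otimes E)$, let $[V]$ be the family of maps
$$\operatorname{End}(Y\otimes Z)\to\operatorname{End}(X\otimes Z),\qquad f\mapsto V^*(f\otimes\mathrm{id}_E)V,$$
indexed by all systems $Z$. The morphisms $X\to Y$ of our theory are the real linear combinations of such families. Composition is composition of these maps, and tensoring with $\mathrm{id}_W$ shifts the index $Z$. The instruments are the families $([V_k])$ with $\sum_kV_k^*V_k=1$.

A non-zero operator changes the numbers of slots of all types by the same amount. The environments of finitely many non-zero $V_k$ can therefore be made equal by tensoring with unit vectors, which does not change $[V_k]$. We call this *padding*. Coarse-graining is then represented by $\sum_kV_k\otimes|k\rangle$.

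The rest of T1, T2 and T4 follows directly from the definitions. For T3, every $0\le f\le1$ in $\operatorname{End}(Y\otimes Z)$ defines an effect $[f^{1/2}]$, and an element of $\operatorname{End}(X\otimes Z)$ is determined by its vector states on the spaces $\mathcal H(X\otimes Z\otimes Z')$.

**Lemma 5.3** (Uniqueness of Isometric Dilations.) *Let $V\in\mathcal O(X,Y\otimes E)$ and $V'\in\mathcal O(X,Y\otimes E')$ be isometries with $[V]=[V']$. Then there are an isometry $u\in\mathcal O(E,E'\otimes F)$ and a unit vector $\eta\in\mathcal H(F)$ with $uV=V'\otimes\eta$.*

*Proof.* By padding, assume that $E=E'$. With $\Psi$ from Lemma 5.1, the vectors $V\Psi$ and $V'\Psi$ induce the same state on $\operatorname{End}(Y\otimes Z)$. A partial isometry in the commutant therefore maps the first to the second. By Lemma 5.2, it is the image of a contraction $w\in\operatorname{End}(E)$. Lemma 5.1 gives $wV=V'$. Take
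$$u=w\otimes|0\rangle+(1-w^*w)^{1/2}\otimes|1\rangle .$$
The second term annihilates $V$, because $wV$ is an isometry. ∎

**Theorem 5.4** (Realisation.) *This theory is purifying, and it realises the given behaviour.*

*Proof.* Every channel is $[V]$ for an isometry $V$. Let $\hat V$ be the dilation which keeps the environment. Any other dilation is represented by an isometry which also represents $[V]$. By Lemma 5.3, that dilation can be derived from $\hat V$. So $\hat V$ is complete.

Applied to a channel with trivial environment, the same statement shows that isometric channels are pure. In particular, $\hat V$ is pure.

Now let $K$ be any pure dilation of a channel $T$, and let $W$ be an isometry representing $K$. By purity, $\hat W$ is the product of $K$ with a state, so it can be derived from $K$. Since $\hat W$ is complete for $T$, so is $K$.

Finally, give party $i$ one slot of type $i$. Prepare the resulting block in the vector $\xi$, and let each party measure its projections, as operators of kind 2. This gives the required probabilities. ∎

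Theorems 4.3 and 5.4 together prove Theorem A.

## 6. Rigidity of the CHSH-Behaviour

We return to an arbitrary purifying theory and consider two parties, each with binary inputs and outputs.

**Definition 6.1** (Pure Implementations.) A *pure implementation* consists of a purification $\psi$ on $A\otimes B\otimes E_0$ of the state of a strategy, together with pure dilations
$$V_A^x:A\to O_A\otimes G_A^x,\qquad V_B^y:B\to O_B\otimes G_B^y$$
of the channels which record the outcomes as states $\beta_a$ and $\beta_b$. Put $\Psi_{xy}=(V_A^x\otimes V_B^y)\psi$.

A second implementation is *derivable* from the first if there are channels
$$E_0\to F_A\otimes E_0'\otimes F_B,\qquad G_A^x\otimes F_A\to G_A'^{x},\qquad G_B^y\otimes F_B\to G_B'^{y}$$
which turn $\Psi_{xy}$ into $\Psi'_{xy}$ for all $x,y$. The first channel is independent of the inputs, the second depends only on $x$, and the third only on $y$.

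This is the causal-dilational ordering of [HL21, Section 5.1], written for classical inputs.

**Theorem 6.2** (Rigidity.) *Any two pure implementations with CHSH value $2\sqrt2$ are derivable from each other. In each of them, $E_0$ is uncorrelated with the outputs.*

We need two lemmas. A *query circuit* is a circuit of rational channels on ancillary rebits, interspersed with queries. To query input $x$, a party runs its timeline to the next time $t$ belonging to $x$, and applies the controlled phase between an ancilla and $R_t$.

**Lemma 6.3** (Simulation.) *Let $\omega$ be the final state of the ancillas of a query circuit. Then $\operatorname{Re}\omega$ is the density matrix produced by the same circuit on the space $\mathcal H$ of Section 4, starting from $v_0$, with each query replaced by the corresponding controlled reflection.*

*Proof.* Up to a scalar, a controlled phase from an ancilla can be performed in two steps. First perform it from a fresh control in $\beta_+$. Then apply $\sum_b|b\rangle\langle b|\otimes\langle b|$ to the ancilla and that control. This is an identity between rational circuits.

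Use it for every query, and filter the controls of all other times to $0$. We obtain $\omega=\lambda\tilde\Lambda\omega_T$, where $\lambda$ and $\Lambda$ depend only on the circuit. Hence $\operatorname{Re}\omega=\lambda\Lambda(G/|\mathcal S|)$. The same rewriting applies on $\mathcal H$, where the controls have the density matrix $G/|\mathcal S|$ by the definition of the vectors $v_s$. ∎

**Lemma 6.4** (Rank One Implies Purity.) *If $\omega$ is a regular state and $\operatorname{Re}\omega=\rho$ has rank one, then $\omega=j(\rho)$, and $\omega$ is pure.*

*Proof.* Let $\Pi$ be a rational projection of rank one, and put $\varepsilon=1-\mathrm{tr}(\Pi\rho)$. Let $L_0$ and $L_2$ implement the compressions to $\Pi$ and $1-\Pi$, and put $L_1=\mathrm{id}-L_0-L_2$. For rational $t$, the map $L_0+tL_1+t^2L_2$ implements a rational operation.

Let $\hat\omega$ dilate $\omega$, with hidden marginal $\zeta$, and let $f$ be an effect. Non-negativity for all rational $t$, together with $f(L_0\hat\omega)\le1$ and $f(L_2\hat\omega)\le\varepsilon$, gives $|f(L_1\hat\omega)|\le2\sqrt\varepsilon$. Also, $L_0$ is equivalent to an effect followed by the preparation of $j(\Pi)$. Therefore
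$$|f(\hat\omega)-f(j(\Pi)\otimes\zeta)|\le2\sqrt\varepsilon+2\varepsilon .$$
Letting $\Pi\to\rho$ and using T3, we obtain $\hat\omega=j(\rho)\otimes\zeta$. ∎

*Proof of Theorem 6.2.* Let $A_0,A_1,B_0,B_1$ be the reflections on $\mathcal H$. The CHSH value gives
$$\|(A_0+A_1-\sqrt2B_0)v_0\|^2+\|(A_0-A_1-\sqrt2B_1)v_0\|^2=0 .$$
It follows that $\mathcal H$ is spanned by the words of either party applied to $v_0$, and that the anticommutators of both pairs annihilate $v_0$. So both pairs anticommute on $\mathcal H$. Hence $\mathcal H=\mathbb R^2\otimes\mathbb R^2\otimes\mathcal L$, with each pair acting as the Pauli matrices $Z,X$ on its own factor. The top eigenvalue of the CHSH operator on $\mathbb R^2\otimes\mathbb R^2$ is simple. Thus $v_0$ is the product of a fixed vector $\tilde\psi$ and a vector of $\mathcal L$.

On input $x$, a party runs the following query circuit on two ancillas $O,K$ prepared in $\beta_0$. On $O$ it applies a Hadamard gate, query $x$, and a Hadamard gate. On $K$ it then applies a Hadamard gate, query $0$, a Hadamard gate, and query $1$. On $\mathcal H$, this copies the outcome into $O$ and swaps the party's factor into $K$. The ancillas end in the vector
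$$\sum_{a,b}|a,b\rangle\otimes(\tilde\Pi^x_a\otimes\tilde\Pi^y_b)\tilde\psi ,$$
where the $\tilde\Pi$ are the Pauli projections. By Lemmas 6.3 and 6.4, the ancillas in our theory end in a pure state $\Phi_{xy}$ which does not depend on the implementation. Purity gives the claim about $E_0$.

The local circuit dilates the channel which records the outcome in $O$. By completeness, it equals $\Gamma^xV^x$ for a channel $\Gamma^x:G^x\to K$. So the family $\Phi_{xy}$ can be obtained from every implementation by channels in the environment.

It remains to recover any implementation from this family. Let $\hat\Gamma^x$ be pure dilations of its channels $\Gamma^x$, and put $W^x=\hat\Gamma^xV^x$. By purity,
$$(W_A^x\otimes W_B^y)\psi=\Phi_{xy}\otimes\zeta_{xy}.$$
The local channel $W_A^x(W_A^0)^-$ maps $\Phi_{0y}\otimes\zeta_{0y}$ to $\Phi_{xy}\otimes\zeta_{xy}$. Discard the ancillas of both parties. The marginal of $\Phi_{0y}$ at the first party does not depend on $y$, so we obtain a local channel $T_A^x$, independent of $y$, with $T_A^x\zeta_{0y}=\zeta_{xy}$. In the same way, $\zeta_{0y}=T_B^y\zeta_{00}$.

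The environment can therefore prepare $\zeta_{00}$ in advance. It then applies $T_A^x$ and $T_B^y$, followed by the left inverses of $\hat\Gamma_A^x$ and $\hat\Gamma_B^y$. This turns $\Phi_{xy}$ into $\Psi_{xy}$. ∎

## 7. Summary and Outlook

Within probabilistic theories, the Purification Principle permits exactly the commuting-operator behaviours. It also supplies enough quantum circuitry to carry the rigidity of CHSH from Hilbert space into any purifying theory which attains the bound. We have not classified the purifying theories, and several questions remain.

1. The theory of Section 5 depends on the chosen strategy, and we have not shown that it has universal dilations. Does adding universality shrink the set of behaviours?
2. Is there a natural axiom about dilations which selects the closure of the tensor-product behaviours?
3. Theorem 6.2 concerns exact CHSH rigidity. Does every robust commuting-operator self-test remain one in every purifying theory?
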